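# The Differential Equation of Nesterov's Method Has a Unique Solution for Every Finite Subanalytic Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Boyd and Candès proved that the ODE modeling Nesterov's scheme has a unique solution when the convex objective has a Lipschitz gradient. We show that differentiability can be dropped when the objective is subanalytic. For every subanalytic convex $f:\mathbb R^n\to\mathbb R$ and every initial point, the corresponding differential inclusion has exactly one solution. This covers the lasso, as well as least squares and logistic losses with group, total variation or nuclear norm penalties. As a consequence, the accelerated proximal gradient scheme for these problems has a unique continuous-time limit. For differentiable convex objectives in dimension at least two, we also determine exactly which concave moduli of continuity of the gradient guarantee uniqueness.

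## 1 Introduction

Accelerated first-order methods are often applied to nonsmooth problems. The objective is then $f=g+h$, where $g,h:\mathbb R^n\to\mathbb R$ are convex and $\nabla g$ is $L$-Lipschitz. With step size $s\le 1/L$ and $y_0=x_0$, the proximal form of Nesterov's scheme [5, 16, 20] is

$$x_k=\operatorname{prox}_{sh}\big(y_{k-1}-s\nabla g(y_{k-1})\big),\qquad y_k=x_k+\frac{k-1}{k+r-1}(x_k-x_{k-1}).\tag{1.1}$$

The classical choice is $r=3$. On the time scale $t=k\sqrt s$, the formal limit of (1.1) is

$$\ddot X+\frac rt\dot X+\partial f(X)\ni0,\qquad X(0)=x_0,\quad \dot X(0)=0.\tag{1.2}$$

For $r=3$ and $f$ with Lipschitz gradient, Su, Boyd and Candès [20, Theorem 2.1] showed that (1.2) has a unique solution. Their journal version [21] proves that this solution is the limit of the scheme. For composite objectives, it obtains a rate under the assumption that a solution exists.

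Existence for nonsmooth objectives is now well understood [2, 3, 19], and recent studies of the trajectories allow gradients that are merely continuous [11, 18]. Uniqueness is more delicate, because monotonicity of $\partial f$ gives no contraction for a second-order equation. The theory of vector fields of bounded variation [1, 6] provides a flow for almost every initial position and velocity. However, the data in (1.2) have zero velocity and therefore form a null set.

The closest results we know come from impact mechanics. There, uniqueness can fail for smooth data [19]. It holds for analytic data and regular unilateral constraints once an impact law is prescribed, by work of Percivale [17] and Ballard [4]. Those theorems do not cover the singularities of a general convex function, such as those of the nuclear norm.

This paper makes three contributions.

- We prove uniqueness from every initial point for every finite subanalytic convex function on $\mathbb R^n$, with no smoothness or nondegeneracy assumption.
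- We deduce that, for these objectives, (1.1) converges to (1.2) on bounded time intervals as $s\to0$.
- We replace the Lipschitz condition of [20] by an integral condition on the modulus of continuity of $\nabla f$, and show that it is sharp for convex functions on $\mathbb R^2$.

We borrow from Ballard the plan of constructing one regular solution and comparing all others with it. The sufficiency of the integral condition is a second-order form of Osgood's argument, known in kinetic theory [7, 15]. The new parts are the subanalytic theorem, its consequence for the scheme, and the convex counterexamples.

## 2 Main results

Throughout, $r>0$. A *solution* of (1.2) is a function $X\in C^1[0,\infty)$ that has the stated initial values, has $\dot X$ locally absolutely continuous on $(0,\infty)$, and satisfies the inclusion almost everywhere. Put $p=-\ddot X-r\dot X/t$. Since $\partial f$ is locally bounded and $t^r\dot X(t)=-\int_0^tu^rp(u)\,du$, the acceleration is essentially bounded on bounded intervals. If $f$ is differentiable, then $X\in C^2(0,\infty)$, as in [20].

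A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$.

**Theorem 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Suppose that every point is the center of a closed ball on which one of the following holds.*

*(A) $f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for a modulus with*

$$\int_0^1\frac{du}{\sqrt{u\,\omega(u)}}=\infty.\tag{2.1}$$

*(B) The graph of $f$ is subanalytic.*

*Then (1.2) has exactly one solution for every $x_0\in\mathbb R^n$.*

Taking $\omega(u)=Lu$ and $r=3$ recovers [20, Theorem 2.1]. Condition (B) holds for semialgebraic functions and real analytic functions, and it is preserved by finite sums and maxima. It therefore covers all the examples in the abstract.

**Theorem 2.2.** *Let $f=g+h$ be as in Section 1 and satisfy the hypothesis of Theorem 2.1. Then, for every $T>0$, the iterates (1.1) obey*

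$$\lim_{s\to0}\ \max_{0\le k\le T/\sqrt s}\|x_k-X(k\sqrt s)\|=0.$$

**Theorem 2.3.** *Let $\omega$ be a modulus for which the integral in (2.1) is finite. There is a coercive convex $f\in C^1(\mathbb R^2)$, with $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ whenever $\|x-y\|\le1$, such that (1.2) has two distinct solutions for some $x_0$.*

For example, a modulus equal to $u\log^\alpha(1/u)$ near zero, with $\alpha\ge0$, guarantees uniqueness in dimension at least two if and only if $\alpha\le2$.

## 3 Proof of Theorem 2.1

We treat existence first, and then uniqueness under each of the two conditions.

### 3.1 Existence

**Lemma 3.1.** *Let $f=g+h$ be as in Section 1. Every sequence $s\to0$ has a subsequence along which the piecewise linear interpolants of $(k\sqrt s,x_k)$ converge locally uniformly to a solution of (1.2).*

*Proof.* Set $v_0=0$, $v_k=(x_k-x_{k-1})/\sqrt s$ and $p_k=(y_{k-1}-x_k)/s$. The proximal gradient inequality [5] gives

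$$f(x_k)+\tfrac12\|v_k\|^2\le f(x_{k-1})+\tfrac1{2s}\|y_{k-1}-x_{k-1}\|^2\le f(x_{k-1})+\tfrac12\|v_{k-1}\|^2.$$

Fix $p_0\in\partial f(x_0)$ and $T>0$. For $k\sqrt s\le T$,

$$\tfrac12\|v_k\|^2\le f(x_0)-f(x_k)\le\|p_0\|\,T\max_{j\le k}\|v_j\|.$$

Thus $v_k,x_k,y_k$ are bounded uniformly for small $s$, and so is $p_k\in\nabla g(y_{k-1})+\partial h(x_k)$. Since $\|v_k\|\le\|v_{k-1}\|+\sqrt s\|p_k\|$, we also have $\|v_k\|\le Ck\sqrt s$. Consequently the right side of

$$\frac{v_{k+1}-v_k}{\sqrt s}=-\frac{r\,v_k}{(k+r-1)\sqrt s}-p_{k+1},\qquad k\ge1,$$

is bounded.

Along a subsequence, the interpolants of $x_k$ and $v_k$ converge uniformly to $X$ and $\dot X$, and the step functions with values $p_k$ converge weakly in $L^2$ to some $p$. In the limit, $\ddot X+r\dot X/t+p=0$. Each $p_k$ is within $O(s)$ of $\partial f(x_k)$. Integrating the subgradient inequality against nonnegative test functions and passing to the limit gives $p\in\partial f(X)$ almost everywhere. A diagonal argument in $T$ finishes the proof. ∎

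The choice $g=0$, $h=f$ gives existence for every finite convex function.

### 3.2 Uniqueness under (A)

Suppose two solutions agree up to time $t_0\ge0$. After shifting time, both solve

$$\Lambda X+\partial f(X)\ni0,\qquad X(0)=\bar x,\quad\dot X(0)=\bar v,\tag{3.1}$$

where $\Lambda X=\ddot X+\gamma\dot X$ and $\gamma(t)=r/(t_0+t)$. If $t_0=0$, then $\bar v=0$. Solutions of (3.1) are understood to have Lipschitz velocity near $0$. Note that $t\gamma(t)=\gamma_0+O(t)$ with $\gamma_0\in\{0,r\}$.

**Lemma 3.2.** *If (A) holds near $\bar x$, any two solutions of (3.1) agree near $0$.*

*Proof.* Let $\delta$ be their difference. The integrating factor $(t_0+t)^r$ is increasing, so $\|\dot\delta(t)\|\le\int_0^t\omega(\|\delta\|)$. For $\varepsilon>0$, put

$$w(t)=\varepsilon+\int_0^t(t-u)\,\omega(\|\delta(u)\|)\,du.$$

Then $\|\delta\|\le w$, $\dot w\ge0$ and $\ddot w\le\omega(w)$. Hence $\dot w^2\le2w\omega(w)$, and

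$$\int_\varepsilon^{w(t)}\frac{du}{\sqrt{2u\omega(u)}}\le t.$$

If $\delta(t)\ne0$, letting $\varepsilon\to0$ contradicts (2.1). ∎

### 3.3 Uniqueness under (B)

The rest of this section is devoted to the following statement.

**Lemma 3.3.** *If (B) holds near $\bar x$, any two solutions of (3.1) agree near $0$.*

We first construct approximate solutions of every order, and show that each true solution follows them. We then construct one regular exact solution. Relative to it, the energy of any other solution vanishes faster than every power of $t$, but grows by at most a fixed factor when time doubles. This forces the energy to be zero.

We call a set or function *definable* if it is globally subanalytic. We use the following standard facts; see [8].

- **(D1)** Definability is preserved by first-order constructions, including limits, suprema and derivatives. A definable family of nonempty sets has a definable selection. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
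- **(D2)** For each $j$, a definable function on an open set is $C^j$ outside a closed definable set of smaller dimension. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. For nonempty definable $S$, $\dim(\overline S\setminus S)<\dim S$.
- **(D3)** A definable germ $\phi$ at $0^+$ is a convergent Laurent series in $t^{1/N}$ for some $N$. If it is nonzero, then $\phi\sim at^\alpha$ with $a\ne0$, and $t\dot\phi/\phi\to\alpha$. In particular, power estimates can be differentiated, and $t\dot\phi\to0$ when $\phi$ is bounded.
- **(D4)** A definable family $S_t\subset\mathbb R^N$ is a finite union of definable families of the following form: after a fixed permutation of coordinates, each fiber is the graph of a $C^1$ map over an open set, with derivative bounded uniformly in $t$. This is a weak form of L-regular decomposition with parameters [12].
- **(D5)** The definable sets can be enlarged to include the graphs of all real powers $t^m$. In the larger class, (D1) and (D2) remain true, as does (D3) apart from the series representation [14].

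We use (D5) only in Lemma 3.7.

Let $G$ be a Lipschitz constant of $f$ on the ball in (B). Replace $f$ by $x\mapsto\min_y\{f(y)+G\|x-y\|\}$, with $y$ ranging over that ball. This leaves $f$ unchanged near $\bar x$ and makes it convex, definable and globally Lipschitz.

We also use the chain rule

$$\frac d{dt}f(x(t))=\langle p,\dot x(t)\rangle\quad\text{for every }p\in\partial f(x(t)),\tag{3.2}$$

which is valid whenever both derivatives exist. Indeed, $f(x(\cdot))-\langle p,x(\cdot)\rangle$ has a minimum at $t$.

All asymptotic estimates below refer to $t\to0^+$. For sequences indexed by $k$, their constants and ranges of validity may depend on $k$.

#### Approximate solutions

**Lemma 3.4.** *For $k\ge2$ there are definable curves $c_k$ and $q_k\in\partial f(c_k)$ such that*

$$c_k=\bar x+t\bar v+O(t^2),\qquad\Lambda c_k+q_k=O(t^k),\qquad c_{k+1}-c_k=O(t^{k+2}).$$

We add one power of $t$ at a time, as in the Newton–Puiseux method. The next lemma will prevent the exponents from accumulating.

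**Lemma 3.5.** *Let $\Gamma_t\subset\mathbb R^N$ be a definable family of closed sets, and let $m_k$ increase strictly to $m_\infty\le\infty$. Let $w_k$ be definable curves with*

$$w_{k+1}-w_k=O(t^{m_k}),\qquad\operatorname{dist}(w_k,\Gamma_t)=O(t^{m_k}).$$

*After permuting coordinates, we can write $w_k=(u_k,u_k^+)\in\mathbb R^d\times\mathbb R^{N-d}$ and find a definable family of $C^1$ maps $\psi_t$ on open sets $\Omega_t\subset\mathbb R^d$, with uniformly bounded derivatives and graphs in $\Gamma_t$, such that:*

*(a) For each definable family $Z_t\subset\mathbb R^d$ of dimension less than $d$, there is $\bar m<m_\infty$ such that, for all large $k$ and then small $t$, the ball of radius $t^{\bar m}$ about $u_k$ lies in $\Omega_t\setminus Z_t$.*

*(b) For all large $k$, $u_k^+-\psi_t(u_k)=O(t^{m_k})$.*

*Proof of Lemma 3.5.* Call a definable family $S_t\subset\Gamma_t$ *adherent* if $\operatorname{dist}(w_k,S_t)=O(t^{m_k})$ for all $k$. It suffices to check this for infinitely many $k$. Thus, if a finite union is adherent, so is one of its members.

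Choose an adherent family of least fiber dimension $d$. By (D4), we may take it to be the graph of some $\psi_t$. Select definable points $(\hat u_k,\psi_t(\hat u_k))$ within $O(t^{m_k})$ of $w_k$.

To prove (a), enlarge $Z_t$ so that it is closed and contains $\partial\Omega_t$. Suppose that $\operatorname{dist}(\hat u_k,Z_t)=O(t^{m_k})$ for every $k$. Follow the segment from $\hat u_k$ to a nearest point of $Z_t$. The map $\psi_t$ is uniformly Lipschitz along it, so the part of $\overline{S_t}$ lying over $Z_t$ is adherent. That part has dimension less than $d$, a contradiction.

Hence, for some $j$ and some $\bar m<m_j$, we have $\operatorname{dist}(\hat u_j,Z_t)\ge2t^{\bar m}$ for small $t$. Since $u_k-\hat u_j=O(t^{m_j})$ for $k\ge j$, assertion (a) follows. Assertion (b) follows from the Lipschitz bound on the resulting ball. ∎

*Proof of Lemma 3.4.* Set

$$\Gamma_t=\{(x,t^2p):p\in\partial f(x)\},\qquad w(c)=(c,-t^2\Lambda c).$$

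The *order* of a definable curve $c$ is the leading exponent of $\operatorname{dist}(w(c),\Gamma_t)$, or $\infty$ if this germ vanishes. The curve $c^{(0)}=\bar x+t\bar v$ has order at least $2$.

Suppose $c$ has finite order $m\ge2$, and put $\mu=m(m-1+\gamma_0)>0$. There is a unique pair $(x,p)$ with $p\in\partial f(x)$ and

$$\mu(x-c)+t^2(p+\Lambda c)=0.$$

It is given by a proximal map and is definable. Let $(\tilde x,t^2\tilde p)\in\Gamma_t$ be within $O(t^m)$ of $w(c)$. Then $\mu(x-\tilde x)+t^2(p-\tilde p)=O(t^m)$, and monotonicity of $\partial f$ gives $x-\tilde x=O(t^m)$. Therefore $x=c+at^m+o(t^m)$ for some $a\in\mathbb R^n$. Since $t^2\Lambda(at^m)=\mu at^m+o(t^m)$, the curve $c+at^m$ has order greater than $m$.

Iterating gives curves $c^{(k)}$ with strictly increasing rational orders $m_k$, unless an infinite order is reached. In that case we keep the last curve. We claim that the orders cannot have a finite limit $m_\infty$.

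Suppose they do, and apply Lemma 3.5 to $w_k=w(c^{(k)})$. Choose $Z_t$ so that, off $Z_t$, the map $\psi_t$ is $C^3$ and all its second and third partial derivatives have locally constant sign. On the ball in (a), the absolute value of each second partial derivative is then monotone along coordinate lines. Integrate $\partial_i\partial_l\psi_t$ along the $i$th coordinate, in the direction in which its absolute value does not decrease. Since first derivatives are bounded, we obtain

$$\|D^2\psi_t\|=O(t^{-\bar m})$$

on the concentric ball of half the radius. This device goes back to Gromov [10].

Choose a large $j$ with $m_j>\bar m$ and $2m_j-\bar m>m_\infty$. Let $A_t$ be the affine Taylor approximation of $\psi_t$ at $u_j$. For $k\ge j$,

$$\psi_t(u_k)-A_t(u_k)=o(t^{m_\infty}).$$

On the other hand, $u_k^+-\psi_t(u_k)$ has leading exponent exactly $m_k$. The upper bound is (b), and the lower bound holds because the graph of $\psi_t$ lies in $\Gamma_t$. Thus $m_k$ is the leading exponent of $u_k^+-A_t(u_k)$.

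Let $N$ be a common denominator for the exponents in $c^{(j)}$ and in the coefficients of $A_t$. The expansion of $\gamma$ has integer exponents. By induction, every $m_k$ with $k\ge j$ lies in $N^{-1}\mathbb Z$. This is impossible for a bounded, strictly increasing sequence, which proves the claim.

Finally, for each $k$ take a curve $c^{(i)}$ of order at least $k+2$, and select a definable nearest point $(c_k,t^2q_k)\in\Gamma_t$ to $w(c^{(i)})$. The stated estimates follow from (D3). ∎

#### An energy in a moving frame

From now on in this section, a prime denotes $t\,d/dt$. Consider a $C^2$ reference curve $c$ and a $C^1$ selection $q\in\partial f(c)$. Fix a length scale $\ell=zt^m$, with constants $z>0$ and $m\ge1$, and define

$$U(t,\xi)=\frac{t^2}{\ell^2}\big(f(c+\ell\xi)-f(c)-\ell\langle q,\xi\rangle\big).$$

This function is convex and nonnegative in $\xi$, and it vanishes at $\xi=0$. Its subgradients are $\pi=t^2(p-q)/\ell$ with $p\in\partial f(c+\ell\xi)$. Along any locally Lipschitz curve $\xi(t)$, (3.2) gives

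$$U'=\langle\pi,\xi'\rangle+Q,\qquad Q=(2-2m)U+\Big\langle\pi,\frac{c'}\ell+m\xi\Big\rangle-\frac{t^2}\ell\langle q',\xi\rangle,\tag{3.3}$$

wherever the derivatives exist. Note that $Q$ depends only on $t,\xi,\pi$.

The convex body $K_t=\{\xi:\|\xi\|\le1,\ U(t,\xi)\le1\}$ may be very thin. To follow its shape, we use John's theorem [13]. Writing $\mathbb B$ for the unit ball, it provides

$$\beta+M\mathbb B\subset K_t\subset\beta+nM\mathbb B,\qquad M=P\operatorname{diag}(\lambda_i),$$

with $P$ orthogonal, $0<\lambda_i\le1$ and $\|\beta\|\le1$. In both applications these data will be $C^2$ in $t$. Put

$$B=M'M^{-1}=P'P^T+P\operatorname{diag}(\lambda_i'/\lambda_i)P^T.\tag{3.4}$$

Let $R\ge1$. If $\|\xi\|\le R$ and $U(t,\xi)\le R$, then both $\xi/R$ and $0$ lie in $K_t$. Hence $\eta=M^{-1}\xi$ satisfies $\|\eta\|\le2nR$. In terms of $\eta$, (3.3) becomes

$$Q+\langle\pi,B\xi\rangle=U'-\langle M^T\pi,\eta'\rangle.\tag{3.5}$$

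We say that $\mathsf C(R,\theta)$ holds at time $t$ if

$$Q+\langle\pi,B\xi\rangle\le\theta\,(1+\|M^T\pi\|)$$

whenever $\|\xi\|\le R$, $U(t,\xi)\le R$ and $\pi\in\partial_\xi U(t,\xi)$.

Now let $X$ satisfy the inclusion in (3.1) on some interval. Take $\xi=(X-c)/\ell$ and $p=-\Lambda X$. Direct substitution gives

$$\xi''+a\xi'+\mu\xi+\pi+\rho=0,\tag{3.6}$$

where $a=2m-1+t\gamma$, $\mu=m(m-1+t\gamma)$ and $\rho=t^2(\Lambda c+q)/\ell$. Define

$$\mathcal E=\|\xi'\|^2+\|\xi\|^2+U.$$

**Lemma 3.6.** *For a positive $C^1$ function $\theta$, put*

$$Z=B\xi-\theta(\xi-\beta),\qquad V=\tfrac12\|\xi'\|^2+U-\langle\xi',Z\rangle.$$

*At almost every time when $\mathcal E\le R$ and $\mathsf C(R,\theta)$ holds,*

$$V'\le-\langle\xi'-Z,\ a\xi'+\mu\xi+\rho\rangle-\langle\xi',Z'\rangle+2\theta.\tag{3.7}$$

*Proof.* Since $U\le1$ on $\beta+M\mathbb B$, the subgradient inequality gives

$$\|M^T\pi\|\le1+\langle\pi,\xi-\beta\rangle.$$

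Together with (3.3) and $\mathsf C(R,\theta)$, this yields $U'\le\langle\pi,\xi'-Z\rangle+2\theta$. Hence

$$V'\le\langle\xi'-Z,\xi''+\pi\rangle-\langle\xi',Z'\rangle+2\theta,$$

and (3.6) gives the result. ∎

The point of (3.7) is that the rescaled force $\pi$, which can be arbitrarily large, has disappeared.

**Lemma 3.7.** *Take $(c,q)=(c_k,q_k)$ and $\ell=t^m$, where $m$ is real and $2\le m\le k$. There are $\varepsilon,\nu,C,t_1>0$, independent of $X$, with the following property. If $0<\tau<t\le t_1$ and $\mathcal E(u)\le u^{-\varepsilon}$ on $[\tau,t]$, then*

$$\mathcal E(t)\le C\big((\tau/t)^\nu\mathcal E(\tau)+t^\varepsilon\big).\tag{3.8}$$

*Moreover, the condition $\mathcal E(\tau)\le1$ alone implies $\mathcal E\le2C$ on $[\tau,t_1]$, for as long as $X$ is defined.*

*Proof.* Work in the larger class of (D5), and select $\beta,P,\lambda_i$ definably.

For each fixed $R$, condition $\mathsf C(R,1/R)$ holds for small $t$. Otherwise, we could select definable $\xi(t),\pi(t)$ violating it for all small $t$. Along this selection, $U$ and $\eta$ are bounded and definable, so $U'\to0$ and $\eta'\to0$. This contradicts (3.5).

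The supremum of those $R\le1/t$ for which $\mathsf C(R,1/R)$ holds is therefore a definable function tending to infinity. It follows that $\mathsf C(t^{-3\varepsilon},t^{3\varepsilon})$ holds near $0$ for every sufficiently small $\varepsilon>0$.

Since $\lambda_i\le1$, the ratio $\lambda_i'/\lambda_i$ has a nonnegative finite limit. Also, $P$ converges and $P'\to0$. By (3.4), $B$ tends to a positive semidefinite matrix $B_0$. Choose $\varepsilon<1/3$ so small that, in addition,

$$\|B-B_0\|+\|B'\|+\|M'\|=O(t^{3\varepsilon}),$$

and take $\theta=t^{3\varepsilon}$.

Suppose $\mathcal E\le t^{-\varepsilon}$. The identity $B\xi=M'\eta$ gives $\|Z\|=O(t^{2\varepsilon})$. Further,

$$Z'=B\xi'+B'\xi-\theta'(\xi-\beta)-\theta(\xi'-\beta'),$$

so $B_0\succeq0$ gives $\langle\xi',Z'\rangle\ge-O(t^{2\varepsilon})$. Let $a_0\ge3$ and $\mu_0\ge2$ be the limits of $a$ and $\mu$. Since $\rho=O(t^2)$, Lemma 3.6 yields

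$$V'\le-a_0\|\xi'\|^2-\mu_0\langle\xi,\xi'\rangle+O(t^\varepsilon).$$

Set

$$W=V+\tfrac12\langle\xi,\xi'\rangle+\Big(\frac{\mu_0}2+\frac{a_0}4\Big)\|\xi\|^2+C_1t^\varepsilon.$$

For large $C_1$, this is comparable to $\mathcal E+t^\varepsilon$. Using (3.6) and $\langle\pi,\xi\rangle\ge U$, we find

$$W'\le-(a_0-\tfrac12)\|\xi'\|^2-\tfrac12\mu_0\|\xi\|^2-\tfrac12U+O(t^\varepsilon)\le-\nu W+O(t^\varepsilon)$$

for some $\nu>0$. Integration gives (3.8). For the last assertion, take $C\ge1$, decrease $t_1$ until $2C<t_1^{-\varepsilon}$, and use continuity. ∎

**Lemma 3.8.** *Every solution of (3.1) satisfies $X-c_k=O(t^{k-1})$ and $\dot X-\dot c_k=O(t^{k-2})$ for all $k\ge2$.*

*Proof.* Put $\delta=X-c_k$ and

$$H=\|\dot\delta\|^2+\|\delta\|^2/t^2+f(X)-f(c_k)-\langle q_k,\delta\rangle.$$

We have $\delta=O(t^2)$ and $\dot\delta=O(t)$, and $f$ is Lipschitz. Hence $H=O(t^2)$.

Let $m\ge2$ be the supremum of those $\tilde m$ with $H=O(t^{2\tilde m-2})$, and suppose $m<k$. For $\ell=t^m$, the energy $\mathcal E$ is comparable to $H/t^{2m-2}$. It is therefore $O(t^{-\epsilon})$ for every $\epsilon>0$. Letting $\tau\to0$ in (3.8) gives $\mathcal E=O(t^\varepsilon)$, contrary to the definition of $m$. Thus $m\ge k$. ∎

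#### A regular exact solution

The curves $c_k$ need not converge. Instead, we find a definable manifold on which the inclusion becomes a smooth ODE for $t>0$.

Apply Lemma 3.5 with $m_k=k$, $w_k=(c_k,\dot c_k,q_k)$ and $\Gamma=\{(x,v,q):q\in\partial f(x)\}$. Write the resulting graph as

$$u\longmapsto\big(x(t,u),v(t,u),q(t,u)\big).$$

Here $q\in\partial f(x)$, and the coordinates of $u$ are among those of $(x,v,q)$.

A *tube* is a set

$$T_j=\{(t,u):0<t<\bar t,\ \|u-u_j(t)\|\le t^{j-1}\},$$

with $j$ large and $\bar t>0$ small. Any two tubes contain a third. Call a sequence of germs *negligible* if its $k$th member is $O(t^{n_k})$ with $n_k\to\infty$. Tubes have the following properties.

- **(T1)** Every definable set contains a tube or is disjoint from one. Indeed, its boundary has fibers of dimension less than $d$ for small $t$. By Lemma 3.5(a), some tube avoids this boundary, and tubes are connected.
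- **(T2)** A definable function is smooth to any prescribed finite order near some tube. On that tube, it and the prescribed derivatives are bounded by $t^{-N}$ for some $N$. This follows from (D2) and (T1), since maxima over compact cross-sections are finite definable functions of $t$.
- **(T3)** If $\phi$ is definable and $\phi(t,u_k(t))$ is negligible, then $\phi=0$ on a tube. Otherwise, (T1) and (T2) would bound $1/\|\phi\|$ by a fixed power of $1/t$.

**Lemma 3.9.** *On some tube there is a definable vector field $\mathcal D=\partial_t+F(t,u)\cdot\nabla_u$ such that*

$$\mathcal Dx=v,\qquad\mathcal Dv=-\gamma v-q,\tag{3.9}$$

*and $\dot u_k-F(t,u_k)$ is negligible. Moreover, for some $N$, points of this tube satisfy*

$$\|u-\tilde u\|\le t^{-N}\|(x,v)(t,u)-(x,v)(t,\tilde u)\|.\tag{3.10}$$

*Proof.* Equations (3.9) form a linear system $JF=b$, where $J$ is the Jacobian of $(x,v)$ with respect to $u$. Differentiating Lemma 3.5(b) and using Lemma 3.4 shows that $J\dot u_k-b$, evaluated along $u_k$, is negligible. By (T3), the distance from $b$ to the range of $J$ vanishes on a tube. We can therefore select a definable solution $F$.

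We next show that $J$ is injective on a tube. Otherwise, select a definable unit vector field $e_0$ in the $u$ directions with $e_0x=e_0v=0$, where vector fields act by differentiation. The commutators $e_1=[e_0,\mathcal D]$ and $e_2=[e_1,\mathcal D]$ also point in the $u$ directions. By (3.9),

$$e_1x=0,\qquad e_1v=-e_0q,\qquad e_2x=-e_0q.$$

By (3.2), $\nabla_u(f\circ x)=x_u^Tq$. Symmetry of second derivatives shows that $x_u^Tq_u$ is symmetric. Hence

$$\|e_0q\|^2=-\langle e_0q,e_2x\rangle=-\langle e_2q,e_0x\rangle=0.$$

Thus $e_0$ annihilates $(x,v,q)$, and in particular every coordinate of $u$. This is impossible for a unit field.

By (T2), $J$ has a left inverse bounded by a power of $1/t$. This makes $\dot u_k-F(t,u_k)$ negligible. The second derivatives of $(x,v)$ obey a power bound as well, so Taylor's formula gives (3.10) on a thinner tube. ∎

**Lemma 3.10.** *The equation $\dot u=F(t,u)$ has a solution whose graph lies in every tube for sufficiently small $t$. For this solution, $Y(t)=x(t,u(t))$ solves (3.1).*

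*Proof.* Fix a tube $T_j$ on which Lemma 3.9 holds and near which $F$ is $C^1$. Put $m=j+N+2$ and $k=2m$. For small $\tau$, solve forward from $u(\tau)=u_k(\tau)$. While $u$ stays in the tube, $x(t,u(t))$ satisfies the inclusion, by (3.9).

Measure its energy relative to $c_k$ with $\ell=t^m$. Lemma 3.5(b) and the Lipschitz continuity of $f$ give $\mathcal E(\tau)=O(\tau^{k-2m+2})=O(\tau^2)$. By Lemma 3.7, $\mathcal E$ remains bounded, uniformly in $\tau$. Then (3.10) gives

$$\|u(t)-u_k(t)\|\le Ct^{m-1-N}=Ct^{j+1}.$$

Since $u_k-u_j=O(t^j)$, the solution stays strictly inside $T_j$ up to a time independent of $\tau$.

Let $\tau\to0$ and extract a locally uniform limit $u$. The corresponding $Y$ obeys $Y-c_k=O(t^m)$ and $\dot Y-\dot c_k=O(t^{m-1})$. It therefore has the required initial values, and $\ddot Y=-\gamma\dot Y-q$ is bounded. Lemma 3.8, Lemma 3.5(b) and (3.10) now show that the sequence $u-u_i$ is negligible. Hence $u$ lies in every tube for small $t$. ∎

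#### Comparison below every power of $t$

We now take $m=1$ and allow the constant $z$ in $\ell=zt$ to be arbitrarily small. A *horn* is a set

$$\{(t,u,z):(t,u)\in T_j,\ 0<z\le t^N\}.$$

Every definable set contains a horn or is disjoint from one. Indeed, for fixed $(t,u)$, membership is constant for $z$ below a positive definable threshold. On a suitable tube, the answer is constant by (T1), and the threshold exceeds a power of $t$ by (T2). In particular, definable functions are smooth to any prescribed order near some horn. We let $\mathcal D$ act with $z$ held fixed.

**Lemma 3.11.** *Let $\phi(t,u,z)$ be definable. If it is bounded on a horn, then for every $\epsilon>0$ we have $|t\mathcal D\phi|\le\epsilon$ on some horn. If it is positive on a horn, then $t\mathcal D\phi/\phi$ is bounded on some horn.*

*Proof.* First suppose that $\phi$ is independent of $z$ and nonzero on a tube. Apply (T2) to $\phi$, $1/\phi$ and $F$. Since $\dot u_j-F(t,u_j)$ is negligible, for sufficiently large $j$ we have, uniformly on $T_j$,

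$$\phi=(1+o(1))\phi_j,\qquad\frac{t\mathcal D\phi}\phi=\frac{t\dot\phi_j}{\phi_j}+o(1),\qquad\text{where }\phi_j(t)=\phi(t,u_j(t)).$$

Both assertions follow from (D3).

For a general bounded $\phi$, let $\phi_0=\lim_{z\to0}\phi$. Each first partial derivative of $\phi-\phi_0$ in $(t,u)$ has a limit in $[-\infty,\infty]$ as $z\to0$. We claim that this limit is zero on a tube.

Otherwise, on a tube there is a definable $\kappa(t,u)>0$ such that the derivative has absolute value at least $\kappa$ whenever $z\le\kappa$. By (D2), $\kappa$ is bounded below on some box. The mean value theorem on a coordinate segment of that box contradicts $\phi-\phi_0\to0$.

It follows that $|\mathcal D(\phi-\phi_0)|\le1$ on a horn. The first assertion now follows from the case of $\phi_0$.

Finally, for positive $\phi$, (D3) gives $\phi\sim a(t,u)z^{\alpha(t,u)}$ as $z\to0$. The exponent $\alpha=\lim z\partial_z\phi/\phi$ is definable and takes only rational values. It thus has finite range and is constant on a tube. The function $\phi/(az^\alpha)$ lies in $[1/2,2]$ on a horn. Apply the first assertion to it, and the $z$-independent case to $a$. ∎

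*Proof of Lemma 3.3.* Use the reference data $c=x(t,u)$ and $q=q(t,u)$, with $\ell=zt$. Select $\beta,P,\lambda_i$ definably in $(t,u,z)$. Along integral curves of $\mathcal D$, a prime is $t\mathcal D$, and $\rho=0$.

By Lemma 3.11 and (3.4), $B$ is bounded on a horn. A second application bounds $B'$ and $\beta'$. Fix these bounds.

For every fixed $R$, condition $\mathsf C(R,1)$ holds on some smaller horn. Otherwise, select definable $\xi,\pi$ violating it on a horn. The resulting functions $U$ and $\eta$ are bounded, so Lemma 3.11 gives $|U'|,\|\eta'\|\le1/2$ on a horn. Identity (3.5), applied along local integral curves of $\mathcal D$, is then a contradiction.

Let $X$ be any solution of (3.1), and compare it with the solution $Y$ of Lemma 3.10. Take $\theta=1$ in Lemma 3.6. For a sufficiently large $C_1$, the function $W=V+C_1(\|\xi\|^2+1)$ satisfies

$$\tfrac14(\mathcal E+1)\le W\le C_2(\mathcal E+1),\qquad W'\le C_3W,$$

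as long as $\mathcal E\le R$ and $(t,u(t),z)$ lies in the smaller horn. The constants depend only on $r$ and the bounds already fixed, and not on $R$. We may therefore choose $R=8C_22^{C_3}$. By continuity, there is $N$ such that

$$\mathcal E(\tau)\le1\ \Longrightarrow\ \mathcal E(2\tau)\le R\tag{3.11}$$

for all small $\tau$ and all $0<z\le\tau^N$.

Put $\delta=X-Y$. The quantity

$$H=z^2\mathcal E=\|\dot\delta-\delta/t\|^2+\|\delta\|^2/t^2+f(X)-f(Y)-\langle q,\delta\rangle$$

does not depend on $z$. Applying Lemma 3.8 to both $X$ and $Y$ shows that $H=O(t^k)$ for every $k$. In particular, $H(\tau)<\tau^{2N}$ for small $\tau$. Letting $z^2\downarrow H(\tau)$ in (3.11) gives $H(2\tau)\le RH(\tau)$. Therefore, for small $t$,

$$H(t)\le R^jH(2^{-j}t)\longrightarrow0\qquad(j\to\infty).$$

So $X=Y$ near $0$. ∎

*Proof of Theorem 2.1.* Lemma 3.1 gives a solution. If two solutions differed, let $t_0$ be the largest time up to which they agree. Lemma 3.2 or Lemma 3.3, applied at $X(t_0)$, would extend their agreement beyond $t_0$. ∎

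## 4 Proof of Theorem 2.2

By Lemma 3.1, every sequence $s\to0$ has a subsequence whose interpolants converge uniformly on $[0,T]$ to a solution of (1.2). By Theorem 2.1, all these limits equal $X$. Hence the whole family converges to $X$. ∎

## 5 Proof of Theorem 2.3

The construction uses parametric resonance. We prescribe a trajectory that leaves an axis through infinitely many growing oscillations, and then build a convex function that produces it. Here $(x,y)$ denotes a point of $\mathbb R^2$, and primes are ordinary derivatives. Constants $C$ do not depend on the indices $j,J$ below.

**The trajectory.** Put $a_j=2^{-j}$, $\omega_j=\omega(a_j)$ and $\tau_j=\sqrt{a_j/\omega_j}$. The integral in (2.1), restricted to $[a_{j+1},a_j]$, is at least $\tau_j/2$. Hence $\sum\tau_j<\infty$. Set $v_j=a_j/\tau_j=\sqrt{a_j\omega_j}$. Then $v_j\to0$, and concavity gives $v_{j+1}/v_j\in[1/2,1]$.

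Let $x(t)$ solve $\ddot x+r\dot x/t+x=0$ from rest at $-1$. Choose a small $t_*>0$, so that $\dot x>0$ on $(0,2t_*]$. Put

$$x_*=x(t_*),\qquad\sigma(t)=\int_{t_*}^tu^{-r}du,\qquad\sigma_j=\sum_{i>j}\tau_i.$$

For $j\ge J$, with $J$ large, the interval $\sigma\in[\sigma_j,\sigma_j+\tau_j]$ corresponds to an interval $I_j$ of $x$ values. Its length is comparable to $\tau_j$.

Let $\Phi_j$ be the convolution of $u\mapsto\min\{v_{j+1}u/v_j,\,1-u\}$ with a fixed even, nonnegative mollifier supported in $[-1/8,1/8]$. On $[0,1]$, this function is concave, vanishes at the endpoints, is affine near them, and is at most $1/2$. Its derivatives are bounded uniformly in $j$, and it is uniformly positive on the support of $\Phi_j''$.

Define $y(t)=0$ for $t\le t_*$, and

$$y(t)=(-1)^ja_j\,\Phi_j\big((\sigma(t)-\sigma_j)/\tau_j\big)\quad\text{when }x(t)\in I_j.$$

The slopes match at the endpoints and tend to zero at $t_*$, so $y$ is $C^1$. Since $\ddot y+r\dot y/t=t^{-2r}\,d^2y/d\sigma^2$, we have

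$$\ddot y+\frac rt\dot y+\kappa(x(t))\,y=0\tag{5.1}$$

for a nonnegative function $\kappa$ that is smooth for $x>x_*$. On $I_j$, this function vanishes near the endpoints and obeys $|\kappa^{(i)}|\le C\tau_j^{-2-i}$ for $i\le2$. Glaeser's inequality [9], namely $(\kappa')^2\le2\kappa\sup|\kappa''|$ for nonnegative functions on $\mathbb R$, applies to each bump and gives

$$(\kappa')^2\le C\kappa/\tau_j^4\quad\text{on }I_j.\tag{5.2}$$

**The function.** Choose a smooth $a(x)$ that increases from $a_j$ to $2a_j$ on $I_j$, is constant near the endpoints, and obeys $|a^{(i)}|\le Ca_j/\tau_j^i$ for $i\le2$. To the right of $I_J$, keep $a$ constant and $\kappa=0$. In the estimates below, this region counts as part of $I_J$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. By concavity, there is $C_0$ such that $C_0\omega(u)\ge\kappa(x)u$ for $0\le u\le2a(x)$. For $x>x_*$, define

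$$S(x,y)=\int_{|y|}^\infty\big(1-\chi(u/a(x))\big)\big(C_0\omega(u)-\kappa(x)u\big)\,du.$$

Define $\varphi$ by $\varphi(x_*)=0$ and $\varphi'(x(t))=-S_x(x(t),y(t))$, with $\varphi'=0$ beyond the last arc. Set $S=\varphi=0$ for $x\le x_*$, and put

$$f(x,y)=\frac{x^2}2+C_0\int_0^{|y|}\omega(u)\,du+S(x,y)+\varphi(x).$$

On $I_j\times\mathbb R$, differentiation under the integral and the identity $a_j/\tau_j^2=\omega_j$ give

$$|S|+\|\nabla S\|+|\varphi'|\le C\omega_j,\qquad|S_{xy}|\le C\omega_j/\tau_j,\qquad|S_{xx}|+|\varphi''|\le C\omega_j^2.\tag{5.3}$$

The bound on $\varphi''$ also uses $|dy/dx|\le Ca_j/\tau_j$ along the trajectory. It follows that $f$ is $C^1$ and coercive.

**Convexity.** For $x>x_*$ and $y\ge0$, with $\chi$ evaluated at $y/a$,

$$f_y=(1-\chi)\kappa y+\chi C_0\omega(y).\tag{5.4}$$

The gradient is locally Lipschitz on the half-plane $x>x_*$. Almost everywhere in its upper half,

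$$f_{yy}\ge(1-\chi)\kappa+\frac{\chi'}a(C_0\omega-\kappa y),\qquad f_{xy}=(1-\chi)\kappa'y-\frac{\chi'ya'}{a^2}(C_0\omega-\kappa y).$$

Both terms of $f_{xy}$ vanish for $y>2a$. Hence (5.2) gives $f_{xy}^2\le C\omega_j^2f_{yy}$. For large $J$, (5.3) gives $f_{xx}\ge1/2$, so the Hessian is positive semidefinite. The lower half follows by symmetry. Thus $f$ is convex on each side of the line $x=x_*$. Being $C^1$, it is convex on $\mathbb R^2$.

**The modulus.** Take two points at distance $\Delta\le1$. The gradients of the first two terms of $f$ differ by at most $C\omega(\Delta)$. This settles the case in which both points have $x\le x_*$. Otherwise, let the larger first coordinate lie in $I_j$.

If $\Delta\ge a_j$, then (5.3) bounds the remaining contribution by $C\omega_j\le C\omega(\Delta)$. If $\Delta<a_j$, both first coordinates lie in $I_j\cup I_{j+1}$, provided $J$ is large. Then (5.3), (5.4) and concavity bound the difference of gradients by

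$$C\big(\omega(\Delta)+\Delta\omega_j/a_j\big)\le2C\omega(\Delta).$$

**Two solutions.** Along the prescribed trajectory with $t>t_*$, we have $|y|\le a(x)$, so $f_y=\kappa y$. The definition of $\varphi$ gives $f_x=x$ there. By (5.1), $(x(t),y(t))$ solves (1.2) from $(-1,0)$ up to the end of the last arc. Since $f$ is even in $y$, so does $(x(t),-y(t))$. Both solutions extend to all times, because $\nabla f$ is continuous and has at most linear growth.

Finally, replacing $f$ by $\epsilon f$ and each solution $X(t)$ by $X(\sqrt\epsilon\,t)$, with $\epsilon$ small, removes the constant in front of $\omega$. ∎

## 6 Discussion

The continuous-time model of Nesterov's scheme determines a single trajectory for the standard nonsmooth penalties. Convexity alone does not achieve this, even when the gradient is locally Hölder continuous with every exponent below one. The counterexamples rely on curvature that oscillates infinitely often in finite time, which subanalyticity rules out.

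Our results assume that $f$ is finite everywhere. Indicator functions can produce jumps in velocity and need a separate treatment. Theorem 2.1 also does not cover a general sum of a function satisfying (A) and a function satisfying (B). Finally, Theorem 2.2 gives no rate in $s$, and it would be useful to know whether a power rate holds for every semialgebraic convex objective.
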